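# Unsupervised Imitation of Saturating Policies from a Single Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a state-feedback policy can be recovered from demonstrations that record one noisy scalar output, even when the inputs of these demonstrations cannot be recovered. The plant is linear and observable, with $n$ states and independent input channels. Its state matrix is invertible and has no reciprocal eigenvalues off the unit circle. The process noise is Gaussian, episodes start at a fixed point plus this noise, and the measurement noise is centered and bounded, with unknown law. We consider *saturating* policies, a class that contains every bounded piecewise affine map, and hence clipped ReLU networks and input-constrained linear model predictive controllers. Within this class, the law of the first $8n+1$ outputs determines every policy, with no genericity or smoothness condition. If the plant is unknown, the same law determines its order and the closed loop up to a rigid motion. For a known plant and bounded piecewise affine policies of fixed complexity, we imitate the teacher at a rate polynomial in the number of demonstrations. We also show that the exponent must tend to zero as the number of pieces grows.

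## 1 Introduction

Learning from observations asks for a policy that behaves like a teacher whose actions were never recorded. The usual method has two steps: estimate the missing inputs, and fit a policy to them by supervised learning. Curi et al. [2018] developed this method for dynamical systems with a known model, and motivated it with surveillance recordings of cars. Their input estimator requires a measurement of the entire state.

A roadside camera does not provide one. The driver reacts to speed, heading and slip, and operates several controls, while the camera may return little more than a position. Many input sequences then explain the same recording, and further recordings do not reveal which one was used. The first step of the method has no accurate solution, and the second has no states to use as features.

In this paper, we show that the policy can still be learned, because actuators saturate. By reweighting the demonstrations, we can move the hidden state far from the origin at every time step but one. At the distant steps the teacher applies constant inputs, so the data resemble an experiment in which the loop is closed only once. Analytic continuation turns this resemblance into an identity, from which the policy can be read off.

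### Related Work

**Input Estimation:** Recovering arbitrary inputs requires at least as many outputs as inputs, even without noise [Sain and Massey, 1969]. The unbiased filter of Gillijns and De Moor [2007] needs $CB$ to have full column rank. The biased estimator of Curi et al. [2018] needs the same of $C$. We allow one output with any number of states and inputs.

**Imitation Learning:** Torabi et al. [2018] and Morin et al. [2026] label demonstrations with an inverse model trained on data with known actions. Bo and Ghassami [2026] treat latent states measured with error, using recorded actions and rank or completeness conditions on the measurements.

**Hidden Dynamics:** For linear Gaussian systems, the models that produce a given output law are described by stochastic realization theory [Lindquist and Picci, 2015]. For generic deterministic systems, one output determines the dynamics up to a nonlinear change of coordinates [Takens, 1981]. Results for nonlinear stochastic systems use completeness conditions [Hu and Shum, 2012], an invertible observation map [Wang et al., 2026], or two-dimensional parametric models [Browning et al., 2025]. We know of no earlier result that identifies all bounded piecewise affine policies from one linear output.

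Using extreme observations to switch off a nuisance is known in econometrics as identification at infinity [Chamberlain, 1986]. High-velocity inverse scattering rests on a related idea [Enss and Weder, 1995]. Our finite-sample proof also uses the classical link between sign changes and moments, as Kalai et al. [2010] do for Gaussian mixtures.

**Our Contribution:** Under the plant and noise assumptions of Section 2, we prove that every saturating policy is identifiable within its class (Theorem 2). For a known plant, we give a polynomial imitation guarantee that is uniform over bounded piecewise affine policies of fixed complexity (Theorem 3). We complement it with a lower bound (Proposition 8). The guarantee is statistical: its exponent may be very small, and we do not claim computational efficiency.

## 2 Background, Assumptions, and Problem Statement

This section fixes the model and the class of policies.

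**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(x,r)$ for an open ball, and TV for total variation distance. Primes mark the quantities of a second system.

**Linear Dynamical Systems.** The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^{n_u}$ and output $y_t\in\mathbb R$ satisfy

$$
x_0=\hat x_0+\epsilon_0,\qquad x_{t+1}=Ax_t+Bu_t+\epsilon_{t+1},\qquad u_t=f(x_t),\qquad y_t=Cx_t+\nu_t, \tag{1}
$$

where $\hat x_0$ is deterministic. We put $g=Bf$, and call $F(x)=Ax+g(x)$ the closed loop.

**Problem Statement:** We observe $N$ independent copies of $y=(y_0,\dots,y_T)$. We seek a policy $\hat f$ with small error

$$
\operatorname{err}(\hat f)=\sum_{t<T}\mathbb E\|\hat f(x_t)-f(x_t)\|,
$$

where the expectation is over a fresh trajectory of the teacher.

This error controls performance after deployment. Two Gaussians with identity covariance have TV at most the distance between their means. Under Assumption 2 below, coupling the steps one at a time therefore shows that replacing $g$ by $\tilde g_t$ at step $t$ gives

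$$
\operatorname{TV}(x_{0:T},\tilde x_{0:T})\le\sum_{t<T}\mathbb E\|g(x_t)-\tilde g_t(x_t)\|. \tag{2}
$$

The same holds if the noises are given deterministic means.

### Assumptions

**Saturating policies.** Call $v\in\mathbb R^n$ a *saturation direction* of $f$ if there are $\eta>0$ and a vector $f_\infty(v)$ such that, for every $k$,

$$
\sup_{x\in\mathbb B(Rv,\eta R)}\|f(x)-f_\infty(v)\|=O(e^{-kR})\qquad(R\to\infty).
$$

These directions form an open set. A bounded Borel map is *saturating* if this set is dense.

**Assumption 1.** The policy $f$ is saturating.

**Assumption 2.** All noises are independent, and $\epsilon_t\sim\mathcal N(0,I)$. The $\nu_t$ have a common unknown law with mean zero and $|\nu_t|\le b$.

**Assumption 3.** The pair $(A,C)$ is observable, and $B$ has full column rank.

**Assumption 4.** The matrix $A$ is invertible, and no two of its eigenvalues off the unit circle have product one.

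**Assumption 5.** The horizon satisfies $T\ge 8n$.

**Remark 1.** Beyond boundedness and measurability, Assumption 1 places no restriction on $f$ in any bounded region. Section 5 gives examples. A positive definite process covariance can be reduced to $I$ by a change of coordinates. Assumption 4 holds for almost every matrix, and for every invertible matrix of spectral radius at most one, such as a sampled spring-mass system or double integrator.

Our model differs from that of Curi et al. [2018] in two further ways. The teacher acts on the state rather than on the recorded output. The process noise is Gaussian rather than bounded, and our proof depends on this.

## 3 Unsupervised Imitation Learning Algorithm

We first state what the demonstrations determine.

**Theorem 2.** *Let a system (1) satisfy Assumptions 1–5. Let a second system, of any state and input dimensions, satisfy Assumptions 1–3. Suppose that $y_{0:T}$ has the same law in both. Then $n'=n$, the measurement noises have the same law, and there is an isometry $\psi$ of $\mathbb R^n$ with*

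$$
\psi(\hat x_0)=\hat x_0',\qquad C'\psi(x)=Cx,\qquad F'\circ\psi=\psi\circ F\quad\text{almost everywhere}.
$$

*If the systems share $(A,B,C,\hat x_0)$, then $f'=f$ almost everywhere.*

For finite samples we need a class of bounded complexity. A map is *$K$-piecewise affine* if it is affine on each cell of the complement of at most $K$ affine hyperplanes. Let $\Pi(K,M,\rho)$ consist of such maps with $\|f\|\le M$ that are constant on every cell containing a ball of radius $\rho$. The hyperplanes are unknown, and the maps may be discontinuous.

Every bounded piecewise affine policy lies in one of these classes, since a nonconstant affine map cannot be bounded by $M$ on arbitrarily large balls.

We compare output laws by

$$
\operatorname{dist}(P,P')=\sup_{H\text{ a half-space}}|P(H)-P'(H)|.
$$

Write $P_{f,\pi}$ for the output law under policy $f$ and measurement noise law $\pi$.

**Algorithm 1: Imitation without input estimation**

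| Line | Step |
|---|---|
| 1 | Form the empirical law $\hat P_N$ of the $N$ output sequences. |
| 2 | Minimize $\operatorname{dist}(P_{\hat f,\hat\pi},\hat P_N)$, to within $1/N$, over $\hat f\in\Pi(K,M,\rho)$ and centered laws $\hat\pi$ on $[-b,b]$. |
| 3 | Return $\hat f$. |

This is a standard minimum-distance method [Devroye and Lugosi, 2001]. The next theorem shows that fitting the one visible signal forces the hidden states and all inputs to fit as well.

**Theorem 3.** *Fix known $(A,B,C,\hat x_0,T,b)$ satisfying Assumptions 2–5, and fix $K,M,\rho$. There are $\alpha>0$ and $L<\infty$, depending only on these data, with the following property. For every $f\in\Pi(K,M,\rho)$, every admissible measurement noise and every $\beta\in(0,1)$, Algorithm 1 satisfies*

$$
\operatorname{err}(\hat f)\le L\left(\frac{\log(2/\beta)}{N}\right)^{\alpha}
$$

*with probability at least $1-\beta$. The TV between the state trajectories of the learner and the teacher is at most $\|B\|$ times this bound.*

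**Proof.** Theorems 2 and 3 are proved in Appendices B and C, using the results of the next section. $\square$

## 4 Opening the Loop

We now show how to obtain, from closed-loop outputs, the output law of a system that uses the policy at one step only. Fix $s$ with $4n\le s\le T-4n$. Unless stated otherwise, "$t\ne s$" ranges over $0\le t<T$.

### 4.1 Reweighted demonstrations

Let $\xi_t=\sum_{i\le t}A^{t-i}\epsilon_i$ be the part of the state driven directly by noise. Since $g$ is bounded, so is $x_t-\xi_t$. For $\lambda\in\mathbb R^{T+1}$, define the linear maps

$$
p_t(\lambda)=\sum_{j=t}^T\lambda_j(A^\top)^{j-t}C^\top,\qquad a_t(\lambda)=\sum_{i=0}^tA^{t-i}p_i(\lambda).
$$

Then $\sum_j\lambda_jC\xi_j=\sum_tp_t^\top\epsilon_t$, and $a_t$ is the covariance of $\xi_t$ with this sum.

Let $\mathbb E_\lambda$ denote expectation when $\epsilon_t\sim\mathcal N(p_t,I)$. Completing the square gives

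$$
\Phi(\lambda):=e^{-\frac12\sum_t\|p_t\|^2}\,\mathbb Ee^{\lambda^\top y}
=\mathbb E_\lambda\exp\Big(\lambda^\top\nu+p_0^\top\hat x_0+\sum_{t<T}p_{t+1}^\top g(x_t)\Big). \tag{3}
$$

Under $\mathbb E_\lambda$, the state $x_t$ equals $a_t(\lambda)$, plus a centered Gaussian of fixed covariance, plus a uniformly bounded vector. Thus $\lambda$ positions the hidden state. It can do so independently at two times.

**Lemma 4.** *Under Assumptions 3–5, the map $\lambda\mapsto(a_s(\lambda),a_t(\lambda))$ is onto $\mathbb R^{2n}$ for every $t\ne s$.*

**Proof.** In Appendix A. $\square$

### 4.2 Recovering the policy

Given vectors $c_t$, define the *frozen system* by replacing $g(x_t)$ with $c_t$ at every step $t\ne s$. Its state at step $s$ is $\zeta+\xi_s$, where

$$
\zeta=A^s\hat x_0+\sum_{t<s}A^{s-1-t}c_t.
$$

Its transform (3) is

$$
\Psi(\lambda)=\mathbb E\exp\Big(\lambda^\top\nu+p_0^\top\hat x_0+\sum_{t\ne s}p_{t+1}^\top c_t+p_{s+1}^\top g(a_s+\zeta+\xi_s)\Big). \tag{4}
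$$

Consider a line $\lambda+z\mu$ with $a_s(\mu)=0$. For large real $z$, the other states enter the saturated region, and $\Phi-\Psi$ decays faster than any exponential. On the other hand, (4) grows at most exponentially in complex $z$. Two entire functions with such growth cannot be that close without being equal. So $\Phi$ determines $\Psi$.

We need a quantitative version. Consider two systems with common $(A,C)$ that satisfy Assumptions 2–5, and with $g,g'$ bounded and Borel. Constants below may depend on $(A,C,T)$ and on a common bound for $g,c_t,\hat x_0,b$ and their primed versions.

**Proposition 5.** *For each $\eta\in(0,1]$ there are $\theta,\kappa,L>0$ such that the following holds. Let $R\ge1$, $\|\mu\|\le1$ and $a_s(\mu)=0$. Suppose that*

$$
\|g-c_t\|\le\gamma\quad\text{and}\quad\|g'-c_t'\|\le\gamma\qquad\text{on }\mathbb B(Ra_t(\mu),\eta R),\quad t\ne s.
$$

*If the output laws are at distance at most $\delta\le1$, then*

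$$
\sup_{\|\lambda\|\le1}|\Psi(\lambda)-\Psi'(\lambda)|\le e^{LR}\Big(\gamma+e^{-\kappa R^2}+\sqrt\delta\,e^{LR^2}\Big)^\theta .
$$

**Proof.** In Appendix A. $\square$

To compare the frozen systems, put

$$
d=\mathbb E\big[g'(\zeta'+\xi_s)-g(\zeta+\xi_s)\big],\qquad h(x)=g'(\zeta'+x)-g(\zeta+x)-d. \tag{5}
$$

The difference $\Delta_t$ between their mean states satisfies

$$
\Delta_0=\hat x_0'-\hat x_0,\qquad \Delta_{t+1}=A\Delta_t+c_t'-c_t\quad(t\ne s),\qquad \Delta_{s+1}=A\Delta_s+d. \tag{6}
$$

In particular, $\Delta_s=\zeta'-\zeta$.

**Proposition 6.** *Suppose that $|\Psi-\Psi'|\le\gamma\le1$ on the unit ball. Then each of the following is $O(\sqrt\gamma)$:*

1. *$C\Delta_t$, for $0\le t\le T$;*
2. *the difference of the $k$-th cumulants of the measurement noises, for each fixed $k$;*
3. *$\mathbb E[h(\xi_s)P(\xi_s)]$, for each fixed polynomial $P$.*

**Proof.** In Appendix A. $\square$

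When $\gamma=0$, this identifies $g$ up to a shift of its argument and an additive constant. In Appendix B we remove both by using that the teacher applies the same policy at every step.

### 4.3 Extensions to non-linear plants and time varying policies

**Non-linear plants.** Taking $B=I$, Theorem 2 applies to any closed loop that is the sum of a linear map satisfying Assumptions 3–4 and a saturating map. This allows saturations, dead zones and Coulomb friction in the plant, and an unbounded linear term in the policy. The theorem identifies their combined effect.

**Time varying policies.** Suppose now that $u_t=f_t(x_t)$.

**Corollary 7.** *Let two systems share $(A,B,C)$, satisfy Assumptions 2–5, and use saturating policies $f_t$ and $f_t'$. If their output laws agree, then for every $4n\le s\le T-4n$ there are vectors $v_s,w_s$ with $f_s'(x)=f_s(x-v_s)+w_s$ almost everywhere.*

**Proof.** The proofs of Propositions 5 and 6 never compare the policies at different steps. Step 2 of Appendix B therefore applies at each such $s$ and gives $h=0$. Since $B$ is injective, the claim follows. $\square$

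This ambiguity can occur. If $v_0=0$, $v_{t+1}=Av_t+Bw_t$ and $Cv_t=0$ for all $t$, the two sequences of policies produce identical outputs.

## 5 Examples and Limits

### 5.1 Policies and plants

**Saturating policies.** Let $f$ be bounded and piecewise affine, and let $v$ be parallel to none of its hyperplanes. For small $\eta$ and large $R$, the balls $\mathbb B(Rv,\eta R)$ lie in one cell, on which $f$ must be constant. Hence $f$ is saturating. This covers:

- saturated linear feedback and decision trees;
- ReLU networks with clipped outputs;
- linear-quadratic model predictive control whose only constraint is a polytope of inputs [Bemporad et al., 2002].

Any Lipschitz function of finitely many erf units or Gaussian radial basis functions is also saturating. Logistic and tanh units approach their limits only exponentially, and are not covered.

**The inputs remain hidden.** The state trajectory has a positive Lebesgue density. By Fubini's theorem, $f(x_t)$ is a function of $Cx_{0:T}$ only if $f(x)$ is almost everywhere a function of $Cx$. For every other policy, the conditional variance of $u_t$ given $Cx_{0:T}$ has positive mean. This bounds the error of every input estimator from below, for every $N$, even if $f$ is known.

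**Observability alone is not enough.** Take

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B^\top=C=(1,0),\qquad \hat x_0=0.
$$

The second state is fresh Gaussian noise. The policy $f(x)=-2x[2]\,\mathbb 1\{|x[2]|\le1\}$ reverses its sign on $[-1,1]$ before it enters the first state, which preserves its law. This policy therefore has the same output law as $f=0$. So Assumption 4 cannot simply be omitted.

### 5.2 Dependence on the number of pieces

The exponent in Theorem 3 cannot be independent of $K$.

**Proposition 8.** *In the setting of Theorem 3, let $n\ge2$, $K\ge3$ and $M>0$. There is $c>0$ such that, for every $N$ and every learner, some $f\in\Pi(K,M,\rho)$ gives*

$$
\operatorname{err}(\hat f)\ge cN^{-1/(K-1)}
$$

*with probability at least $1/4$. This holds even without measurement noise.*

**Proof.** In Appendix D. $\square$

## 6 Conclusion

For the linear Gaussian plants studied here, imitation does not require accurate input estimates. One noisy output identifies every saturating policy, and bounded piecewise affine policies can be imitated at a polynomial rate when the plant is known.

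Three questions remain open: whether boundedness alone suffices for identification, what the best exponent is, and whether an efficient algorithm attains it.

## Appendix A: Proofs for Section 4

In the appendices, $L$ denotes a constant that may change from line to line.

### Proof of Lemma 4

**An invariant subspace.** Define the invertible map

$$
H(w,r)=(Aw+A^{-\top}r,\;A^{-\top}r).
$$

Let $\mathcal U$ be the subspace of points whose forward orbit satisfies $Cw=0$ throughout. Then $H\mathcal U=\mathcal U$. We claim that

$$
\text{a point of }\mathcal U\text{ with }r=0\text{ or }w=0\text{ is zero.} \tag{7}
$$

For $r=0$, this is observability. Consequently $\mathcal U=\{(Xr,r):r\in V\}$ for a subspace $V$ and a linear map $X$. Invariance gives $A^\top V=V$ and $Xr=AXA^\top r+r$. Thus the bilinear form $S(q,r)=q^\top Xr$ on $V$ satisfies

$$
S(q,r)-S(A^\top q,A^\top r)=q^\top r. \tag{8}
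$$

The restriction $A^\top|_V$ has no eigenvalue on the unit circle. Otherwise, a complex eigenvector $r$ and $q=\bar r$ would give $0=\|r\|^2$ in (8). By Assumption 4, no product of two eigenvalues of this restriction equals one. Hence (8) has a unique solution. The transpose of $S$ is also a solution, so $S$ is symmetric.

Iterating (8) shows that $S$ is positive definite on the stable subspace of $A^\top|_V$ and negative definite on the unstable subspace. These subspaces are complementary, so $S$ is nondegenerate. Therefore $X$ is injective, which proves (7).

**Surjectivity.** Write $\{s,t\}=\{k,l\}$ with $k<l$, and suppose that $v_1^\top a_k+v_2^\top a_l$ vanishes identically. We must show that $v_1=v_2=0$.

The variable $Y=v_1^\top\xi_k+v_2^\top\xi_l$ is uncorrelated with every $C\xi_j$. Put $w_j=\operatorname{Cov}(\xi_j,Y)$, $r_j=\operatorname{Cov}(\epsilon_j,Y)$ and $w_{-1}=0$. Then

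$$
Cw_j=0,\qquad w_j=Aw_{j-1}+r_j,\qquad r_j=\mathbb 1_{j\le k}(A^\top)^{k-j}v_1+\mathbb 1_{j\le l}(A^\top)^{l-j}v_2 .
$$

Divide the indices into the blocks $(-1,k]$, $(k,l]$ and $(l,T]$. On a block $(i,j]$, the points

$$
(w_i,A^\top r_{i+1}),\ (w_{i+1},r_{i+1}),\ \dots,\ (w_j,r_j)
$$

are consecutive points of an orbit of $H$. Say that the block *vanishes* if this orbit is zero. Call it *long* if it has at least $2n$ indices. We use two facts.

(a) A block with $w_i=w_j=0$ vanishes. Indeed, $0=w_j=\sum_{m=0}^{j-i-1}A^m(A^\top)^mr_j$, and this matrix sum is positive definite.

(b) By the Cayley–Hamilton theorem, the orbit of a long block lies in $\mathcal U$. By (7), the block vanishes if $w=0$ at either end. It also vanishes if it is the third block, where $r=0$.

Since $4n\le s\le T-4n$, at least two blocks are long.

- If the first two are long, (b) applies to the first and then to the second.
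- If the first and third are long, both vanish by (b), and the second vanishes by (a).
- If the last two are long, (b) applies to the third and then to the second. The first vanishes by (a).

In every case $r_l=r_k=0$, so $v_2=v_1=0$. $\square$

### Proof of Proposition 5

**Step 1: freezing the inputs.** In (3), first replace $g(x_t)$ by $c_t$ in the exponent for $t\ne s$. Then replace the law of the trajectory by that of the frozen system. The exponents are bounded by $L\|\lambda\|$. The mean value theorem controls the first change, and (2) controls the second. Hence, for all real $\lambda$,

$$
|\Phi(\lambda)-\Psi(\lambda)|\le e^{L(1+\|\lambda\|)}\sum_{t\ne s}\mathbb E_\lambda\|g(x_t)-c_t\|.
$$

Now fix $\|\lambda\|\le1$. Let $\sigma\ge1$ bound the operator norms of the $a_t$. Put $\tau=\eta/(4\sigma)$ and $J=[(1-\tau)R,R]$. For $z\in J$,

$$
\|a_t(\lambda+z\mu)-Ra_t(\mu)\|\le\sigma+\eta R/4.
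$$

By the description of $x_t$ after (3), its probability under $\mathbb E_{\lambda+z\mu}$ of lying outside $\mathbb B(Ra_t(\mu),\eta R)$ is at most $Le^{-\kappa R^2}$. Therefore

$$
|\Phi-\Psi|(\lambda+z\mu)\le e^{LR}\big(\gamma+e^{-\kappa R^2}\big),\qquad z\in J. \tag{9}
$$

The same bound holds for the second system.

**Step 2: comparing the outputs.** Let $Z(v)=\mathbb Ee^{v^\top y}$. Then

$$
Z(v)=\int_{\mathbb R} e^r\,\mathbb P(v^\top y>r)\,dr,\qquad Z(v)\le e^{L(1+\|v\|^2)}.
$$

The tail probabilities of the two systems differ by at most $\delta$. By Markov's inequality, they also differ by at most $(Z(4v)+Z'(4v))e^{-4r}$. Use the first bound for $r\le0$, and the geometric mean of the two for $r>0$. This gives $|Z(v)-Z'(v)|\le\sqrt\delta\,e^{L(1+\|v\|^2)}$.

The normalizing factor in (3) is common to both systems and is at most one. So

$$
|\Phi-\Phi'|(\lambda+z\mu)\le\sqrt\delta\,e^{LR^2},\qquad z\in J. \tag{10}
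$$

**Step 3: continuation to $z=0$.** Since $a_s(\mu)=0$, formula (4) has the form $\Psi(\lambda+z\mu)=\mathbb Ee^{Y_0+zY_1}$, with $|Y_0|,|Y_1|\le L$. Thus $G(z)=(\Psi-\Psi')(\lambda+z\mu)$ is entire, and $|G(z)|\le e^{L(1+|z|)}$.

The two-constants theorem [Ransford, 1995, Section 4.3] gives

$$
|G(0)|\le\Big(\max_J|G|\Big)^\theta\Big(\max_{|z|=2R}|G|\Big)^{1-\theta}.
$$

Here $\theta\in(0,1)$ is the harmonic measure of $J$, seen from $0$, in the disc $|z|<2R$ slit along $J$. By scaling, it depends only on $\tau$. Substituting (9) and (10) proves the claim. $\square$

### Proof of Proposition 6

Each frozen output is a fixed Gaussian vector plus a bounded vector. Hence $\Psi$ and $\Psi'$ are bounded below on the unit ball, and their derivatives of each order are bounded there.

The function $D=\log\Psi'-\log\Psi$ is therefore $O(\gamma)$ and has bounded derivatives of each order. The interpolation inequality

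$$
\|D\|_{C^k}\le L\|D\|_{C^0}^{1/2}\|D\|_{C^{2k}}^{1/2}
$$

shows that every derivative of $D$ at zero is $O(\sqrt\gamma)$. The gradient is the difference of the mean outputs, $(C\Delta_t)_t$. This proves item 1.

By (4),

$$
D(\lambda)=\sum_t\chi(\lambda_t)+(\text{a linear function of }\lambda)+W\big(a_s(\lambda),p_{s+1}(\lambda)\big).
$$

Here $\chi$ is the difference of the cumulant generating functions of the measurement noises, and

$$
W(a,q)=\log\mathbb Ee^{q^\top g'(a+\zeta'+\xi_s)}-\log\mathbb Ee^{q^\top g(a+\zeta+\xi_s)}.
$$

Since $p_{s+1}=a_{s+1}-Aa_s$, Lemma 4 shows that $(a_s,p_{s+1})$ is onto $\mathbb R^{2n}$. Since $T+1>2n$, its kernel contains a vector $v$ with some $v_j\ne0$. For $k\ge2$,

$$
\partial_j^{k-1}\partial_vD(0)=v_j\chi^{(k)}(0).
$$

This proves item 2, as both noises have mean zero.

It follows, by surjectivity, that all derivatives of $W$ at zero of order at least two are $O(\sqrt\gamma)$. Now

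$$
\nabla_qW(a,0)-d=\mathbb Eh(a+\xi_s).
$$

This function vanishes at $a=0$, and all its derivatives there are $O(\sqrt\gamma)$. Differentiating the Gaussian density identifies these values with the inner products of $h$ with the Hermite polynomials of $\xi_s$. These span all polynomials, which proves item 3. $\square$

## Appendix B: Proof of Theorem 2

**Step 1: the linear part.** Let $\Gamma_{ij}=\operatorname{Cov}(C\xi_i,C\xi_j)$. By (3),

$$
\log\mathbb Ee^{\lambda^\top y}=\tfrac12\lambda^\top\Gamma\lambda+O(\|\lambda\|).
$$

Letting $\|\lambda\|\to\infty$ gives $\Gamma=\Gamma'$. With entries indexed by $-1$ set to zero,

$$
\Gamma_{ij}-\Gamma_{i-1,j-1}=CA^i(CA^j)^\top .
$$

Thus the families $(CA^i)_{i\le T}$ and $(C'A'^i)_{i\le T}$ have the same Gram matrix. By observability, their ranks are $n$ and $\min(n',T+1)$. Hence $n'=n$.

There is therefore an orthogonal $Q$ with $C'A'^iQ=CA^i$ for $i\le T$. It follows that $C'A'^i(A'Q-QA)=0$ for $i<n$, so $A'Q=QA$. Express the second system in the coordinates $Q^\top x'$. This preserves Assumptions 1–3, and the two systems now share $(A,C)$. If they already did, then $Q=I$.

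**Step 2: the policy up to shifts.** Take $s=4n$. By Lemma 4, each $a_t$ with $t\ne s$ maps $\ker a_s$ onto $\mathbb R^n$. Preimages of open dense sets under these maps are open and dense. We can thus choose $\mu\in\ker a_s$, with $\|\mu\|\le1$, such that every $a_t(\mu)$, $t\ne s$, is a saturation direction of both $g$ and $g'$.

Set $c_t=g_\infty(a_t(\mu))$ and $c_t'=g'_\infty(a_t(\mu))$. For a common $\eta>0$, Proposition 5 applies with $\delta=0$ and with $\gamma=O(e^{-kR})$ for every $k$. Its left side does not depend on $R$, and its right side tends to zero. So $\Psi=\Psi'$ on the unit ball.

Apply Proposition 6 with $\gamma=0$. The measurement noises are bounded and have equal cumulants, so their laws agree. Polynomials are dense in Gaussian $L^2$, so $h=0$. Hence

$$
g'(\zeta'+x)=g(\zeta+x)+d\quad\text{for almost every }x,\qquad C\Delta_t=0\quad(0\le t\le T). \tag{11}
$$

**Step 3: removing the shifts.** Evaluate the first identity in (11) at a point within distance one of $Ra_t(\mu)$ where it holds, and let $R\to\infty$. This gives $c_t'-c_t=d$ for all $t\ne s$.

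By (6), $\Delta_{t+1}=A\Delta_t+d$ at every step. Therefore

$$
CA^t(\Delta_1-\Delta_0)=C(\Delta_{t+1}-\Delta_t)=0,\qquad t<T.
$$

Observability shows that $\Delta_t$ is a constant $\Delta$. It satisfies $C\Delta=0$, $\Delta=A\Delta+d$ and $\Delta=\zeta'-\zeta$. Equation (11) becomes

$$
F'(x+\Delta)=F(x)+\Delta\quad\text{almost everywhere}.
$$

In the original coordinates, the required isometry is $\psi(x)=Q(x+\Delta)$.

If $(A,B,C,\hat x_0)$ is shared, then $Q=I$ and $\Delta=0$. Thus $Bf'=Bf$, and so $f'=f$, almost everywhere. $\square$

## Appendix C: Proof of Theorem 3

### Piecewise affine maps and Gaussian moments

Let $h:\mathbb R^n\to[-1,1]$ be $K$-piecewise affine, and let $\xi$ be a fixed nondegenerate Gaussian vector. Then

$$
\mathbb E|h(\xi+v)-h(\xi)|\le L\|v\|. \tag{12}
$$

Indeed, on almost every line parallel to $v$, the function $h$ has at most $K+1$ affine pieces, and so has essential variation at most $4K+2$. The integral of $|h(\cdot+v)-h|$ along that line is at most $(4K+2)\|v\|$. Multiply by the maximum of the Gaussian density on the line, and integrate over the lines.

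**Lemma 9.** *Let $\xi\sim\mathcal N(0,I_n)$. There are $m,L,\alpha>0$, depending only on $(n,K)$, with the following property. If $h:\mathbb R^n\to[-1,1]$ is $K$-piecewise affine and $|\mathbb E[h(\xi)P(\xi)]|\le\gamma\le1$ for every monomial $P$ of degree at most $m$, then $\mathbb E|h(\xi)|\le L\gamma^\alpha$.*

We use the following theorem of Khovanskii [1991]. Let $\varphi_1,\dots,\varphi_j$ be analytic on $\mathbb R$, and suppose that the derivative of each $\varphi_i$ is a polynomial in $z,\varphi_1,\dots,\varphi_i$. Then any polynomial in $z,\varphi_1,\dots,\varphi_j$ either vanishes identically or has a number of real zeros bounded in terms of $j$ and the degrees alone.

**Proof.** *Step 1: Gaussian integrals over slices.* Consider

$$
I(z)=\int_{\mathbb R^k}\mathbb 1_E(z,w)\,\ell(z,w)\,e^{-q(z,w)}\,dw,
$$

where $E$ is a polyhedron given by at most $K$ inequalities, $\ell$ is affine, and $q$ is a quadratic polynomial whose Hessian in $w$ is positive definite.

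We claim that $\mathbb R$ can be cut into boundedly many intervals with the following property. On each, $I$ agrees almost everywhere with a function built from constants, $z$ and exponentials of quadratics by boundedly many sums, products and antiderivatives. The bounds depend only on $(k,K)$.

This is clear for $k=0$, and when $E$ has empty interior. Otherwise, complete the square so that $q=q_0(z)+\|w\|^2/2$. It suffices to treat

$$
I_0(z)=\int\mathbb 1_Ee^{-\|w\|^2/2}dw,\qquad I_i(z)=\int\mathbb 1_E\,w_ie^{-\|w\|^2/2}dw.
$$

In the sense of distributions,

$$
\frac{dI_0}{dz}=\int(\partial_z\mathbb 1_E)e^{-\|w\|^2/2}dw,\qquad I_i=\int(\partial_{w_i}\mathbb 1_E)e^{-\|w\|^2/2}dw.
$$

Each derivative of $\mathbb 1_E$ is a linear combination of the surface measures on at most $K$ facets. A facet on which $z$ is constant contributes at one point, where we cut. Any other facet has affine coordinates $(z,\tilde w)$ with $\tilde w\in\mathbb R^{k-1}$, and contributes an integral of the original form. Induction on $k$ proves the claim.

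*Step 2: one-dimensional projections.* For a unit vector $\omega$, put $S=\omega^\top\xi$ and $r(z)=\mathbb E[h(\xi)\mid S=z]$. The function $r$ is a sum of at most $2^K$ integrals from Step 1.

On each resulting interval, list the exponentials and antiderivatives in their order of construction. They satisfy the hypothesis of Khovanskii's theorem. Hence, up to a null set, $r$ changes sign at no more than $m=m(n,K)$ points $z_j$.

Choose the sign of

$$
P(z)=\pm\prod_j\frac{z-z_j}{1+|z_j|}
$$

so that $Pr\ge0$ almost everywhere. The absolute values of the coefficients of $P$ sum to at most one. Therefore

$$
\mathbb E|P(S)r(S)|=\mathbb E[P(S)h(\xi)]\le L\gamma.
$$

For $0<\tau\le1$, the Gaussian tail gives $\mathbb P\big(|S-z_j|\le\tau(1+|z_j|)\big)\le L\tau$, uniformly in $z_j$. Outside these events, $|P(S)|\ge\tau^m$. Since $|r|\le1$,

$$
\mathbb E|r(S)|\le L\tau+L\gamma\tau^{-m}.
$$

Choosing $\tau=\gamma^{1/(m+1)}$ gives $\mathbb E|r(S)|\le L\gamma^{1/(m+1)}$.

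*Step 3: from projections to $h$.* Let $H$ be the product of $h$ and the standard Gaussian density. Step 2 bounds the Fourier transform of $H$ everywhere by $L\gamma^{1/(m+1)}$.

Let $G_\tau$ be the density of $\mathcal N(0,\tau^2I)$. Fourier inversion and (12) give

$$
\|H*G_\tau\|_\infty\le L\tau^{-n}\gamma^{1/(m+1)},\qquad\|H-H*G_\tau\|_1\le L\tau.
$$

Since $\|H\|_1,\|H\|_\infty\le1$, it follows that $\|H\|_2^2\le L\tau+L\tau^{-n}\gamma^{1/(m+1)}$. Finally, Hölder's inequality gives

$$
\|H\|_1\le\Big(\int H^2\Big)^{1/3}\Big(\int|H|^{1/2}\Big)^{2/3}\le L\|H\|_2^{2/3}.
$$

Optimizing $\tau$ completes the proof. $\square$

### Stability of the policy

Let $f,f'\in\Pi(K,M,\rho)$ act on the known plant, with possibly different measurement noise laws. Suppose that their output laws are at distance at most $\delta$. We prove that

$$
\operatorname{err}(f')\le L\delta^\alpha. \tag{13}
$$

Call a quantity *small* if it has a bound of this form, with $L$ and $\alpha>0$ depending only on the data of Theorem 3. Since the error is bounded, we may assume that $\delta$ is positive and below a suitable constant. Take $s=4n$.

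**Step 1: a uniform choice of directions.** Fix $R$, and draw $\mu$ uniformly from the unit ball of $\ker a_s$. By Lemma 4, the functionals $\mu\mapsto w^\top a_t(\mu)$ on this space have norms bounded below, uniformly over unit vectors $w$ and $t\ne s$. Their values therefore have uniformly bounded densities.

Hence $\mathbb B(Ra_t(\mu),\eta R)$ meets any given affine hyperplane with probability at most $L\eta$. Take a union bound over $t$ and the at most $2K$ hyperplanes of $f$ and $f'$. For a fixed sufficiently small $\eta$ and every $R$, some $\mu$ makes all these balls avoid all the hyperplanes. If $\eta R\ge\rho$, then $g$ and $g'$ take constant values $c_t$ and $c_t'$ on them.

**Step 2: closeness up to shifts.** Set $R=\vartheta\sqrt{\log(1/\delta)}$. There is $\vartheta_0>0$ such that, for each fixed $\vartheta\in(0,\vartheta_0]$, the bound in Proposition 5 with $\gamma=0$ is small. Indeed, $\sqrt\delta\,e^{LR^2}\le\delta^{1/4}$, $e^{-\kappa R^2}=\delta^{\kappa\vartheta^2}$ and $e^{LR}=\delta^{-o(1)}$.

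Now apply Proposition 6. The function $h$ in (5) is bounded and $2K$-piecewise affine. After rescaling, and a linear change of variables that standardizes $\xi_s$, Lemma 9 applies to each of its coordinates. Thus

$$
\mathbb E\|h(\xi_s)\|\quad\text{and}\quad\max_t|C\Delta_t|\quad\text{are small}. \tag{14}
$$

**Step 3: removing the shifts.** We use Step 2 twice. First take $\vartheta=\vartheta_0$, and mark the resulting objects with a star. Then $\mathbb E\|h^*(\xi_s)\|\le L\delta^{\alpha_0}$ for some $\alpha_0>0$.

Next take a smaller constant $\vartheta$, and leave its objects unstarred. The vectors $\zeta^*$ and $\zeta'^*$ are bounded. So, once $\delta$ is small enough,

$$
h^*(x)=c_t'-c_t-d^*\qquad\text{for }x\in\mathbb B(Ra_t(\mu),1),\quad t\ne s.
$$

The vector $\xi_s$ lies in this ball with probability at least $e^{-LR^2}=\delta^{L\vartheta^2}$, where $L$ does not depend on $\vartheta$. Choose $\vartheta$ with $L\vartheta^2\le\alpha_0/2$. Then every $c_t'-c_t-d^*$ is small.

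Here $\Delta_0=0$. For $1\le t\le n$, equation (6) gives

$$
C\Delta_t=\sum_{j<t}CA^jd^*+\text{small}.
$$

By (14) and observability, $d^*$ is small. Hence all $c_t'-c_t$ are small, and so is $\zeta'-\zeta=\Delta_s$. For $0\le j<n$, we then have $C\Delta_{s+1+j}=CA^jd+\text{small}$, so $d$ is small too.

Combining these facts with (12) and (14),

$$
\mathbb E\|g'(\zeta+\xi_s)-g(\zeta+\xi_s)\|\le L\delta^{\alpha_1}
$$

for some $\alpha_1>0$.

**Step 4: the teacher's distribution.** The density of $\zeta+\xi_s$ is at least $e^{-Lr^2}$ on $\mathbb B(0,r)$, for $r\ge1$. Each teacher state $x_t$ has density at most one and has Gaussian tails. Hence, for some $\kappa>0$,

$$
\mathbb E\|g'(x_t)-g(x_t)\|\le Le^{Lr^2}\delta^{\alpha_1}+Le^{-\kappa r^2}.
$$

Take $r^2$ to be a sufficiently small multiple of $\log(1/\delta)$. Since $B$ is injective, summing over $t$ proves (13).

### Sampling error

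Half-spaces in $\mathbb R^{T+1}$ have VC dimension $T+2$. The VC and bounded differences inequalities [Devroye and Lugosi, 2001] give

$$
\operatorname{dist}(\hat P_N,P_{f,\pi})\le L\sqrt{\log(2/\beta)/N}
$$

with probability at least $1-\beta$. The true pair $(f,\pi)$ is a candidate in Algorithm 1, so

$$
\operatorname{dist}(P_{\hat f,\hat\pi},P_{f,\pi})\le2\operatorname{dist}(\hat P_N,P_{f,\pi})+1/N.
$$

Now (13) bounds $\operatorname{err}(\hat f)$, and (2) gives the TV bound. $\square$

## Appendix D: Proof of Proposition 8

Put $k=K-2$. Let $\chi(z)=\operatorname{sign}\sin((k+1)\arccos z)$ on $(-1,1)$, and $\chi=0$ elsewhere. This function has $K$ breakpoints.

It is also orthogonal to every polynomial $P$ of degree less than $k$. To see this, substitute $z=\cos\theta$. The function $P(\cos\theta)\sin\theta$ is a combination of $\sin j\theta$ with $j\le k$, while the square wave contains only frequencies divisible by $k+1$.

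Choose unit vectors $w\in\ker C$ and $e\in\mathbb R^{n_u}$. For $0<\tau\le1$, define

$$
f^\pm(x)=Me\,\mathbb 1\{\pm\chi(w^\top x/\tau)>0\}.
$$

Both policies lie in $\Pi(K,M,\rho)$. The law of $x_0$ is the same under both, and

$$
\mathbb E\|f^+(x_0)-f^-(x_0)\|\ge c\tau. \tag{15}
$$

The density of $x_{0:T}$ is a sum over the $2^T$ action sequences. Each term is a Gaussian density $G$, independent of $\tau$, multiplied by indicators that the policy selects those actions.

Change the policy from $f^+$ to $f^-$ at one step $t$. Each term changes by $\pm\chi(w^\top x_t/\tau)G$, multiplied by indicators that do not depend on $x_t$. Since $Cw=0$, we may integrate out the coordinate $z=w^\top x_t$ without affecting the outputs. By orthogonality and Taylor's theorem, the result has absolute value at most

$$
L\tau^{k+1}\sup_{|z|\le1}|\partial_z^kG|.
$$

This is integrable in the remaining coordinates. Changing the $T$ steps one at a time shows that the two output laws have TV at most $L\tau^{K-1}$.

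Take $\tau=c_1N^{-1/(K-1)}$, with $c_1$ small enough that the laws of $N$ demonstrations have TV at most $1/2$. Every test between them then fails with probability at least $1/4$ under one of the two policies. Apply this to the test that selects the policy nearer to $\hat f$ in the distance (15). Whenever that test fails, $\operatorname{err}(\hat f)\ge c\tau/2$. $\square$
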